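# Rank minimization and optimal cost in time-varying singular control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stationary linear-quadratic problem, regular or singular, the optimal cost gives the dissipation matrix its least possible rank. Does this remain true for time-varying coefficients? We show that it does, for every finite-dimensional deterministic problem with integrable coefficients and finite optimal cost. The cost may be indefinite, and no smoothness, constancy of rank or controllability is assumed. The dissipation matrix is now a measure, and the optimal cost minimizes its rank almost everywhere with respect to every measure without atoms. Conversely, the rank-minimizing solutions are exactly the limits in total variation of piecewise optimal costs. For a nonnegative cost, the minimal rank can be read off from the input–output operator at high frequency.

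## 1. Introduction

The optimal cost of a regular linear-quadratic problem is found from a Riccati equation. Willems [1] suggested that in a singular problem one should instead minimize the rank of a certain matrix, the dissipation matrix. Schumacher [2] proved this correct for stabilizable and detectable stationary problems with a nonnegative cost, and identified the minimal rank with the rank of the transfer matrix. Singular problems, however, often have time-varying coefficients and an indefinite cost; the second variation along a singular extremal is the standard example. This paper answers the question for such problems.

We consider, on an interval $[0,T]$, the system and running cost

$$\dot x=A(t)x+B(t)u,\qquad q=x'Q(t)x+2x'L(t)u+u'R(t)u, \tag{1.1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The coefficients are integrable Borel functions, and $Q$ and $R$ are symmetric. Controls are bounded Borel functions, and a trajectory is written as a column $w=(x,u)$.

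A symmetric matrix function $K$ will be called a *solution* if it satisfies the dissipation inequality

$$d_K(a,b;w):=x(b)'K(b)x(b)-x(a)'K(a)x(a)+\int_a^b q\,dt\ \ge 0 \tag{1.2}$$

for all $a<b$ and all trajectories. Our only standing assumption is that a solution exists. This holds if and only if, for some terminal weight $M$, the infimum

$$\xi'K(t)\xi=\inf\Big\{\int_t^T q\,ds+x(T)'Mx(T)\ \Big|\ x(t)=\xi\Big\} \tag{1.3}$$

is finite for all $t$ and $\xi$. Indeed, a finite infimum is a quadratic form in $\xi$, and it defines the largest solution with $K(T)\le M$ (see [3,4]). We call a function (1.3) an *optimal cost*. Equivalently, an optimal cost is a solution such that

$$\inf\{d_K(a,b;w)\mid x(a)=\xi\}=0\qquad\text{for all } a<b \text{ and all }\xi. \tag{1.4}$$

By the principle of optimality, this includes the restrictions to $[0,T]$ of finite infinite-horizon costs, such as the matrix $K^+$ of [2].

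Let $\Phi$ be a fundamental matrix of $A$. Taking $u=0$ in (1.2) shows that

$$G_K(t)=\Phi(t)'K(t)\Phi(t)+\int_0^t\Phi'Q\Phi\,ds \tag{1.5}$$

is nondecreasing. So a solution has bounded variation, and $K(t-)\le K(t)\le K(t+)$. With the convention $K(T+)=K(T)$, the *dissipation matrix* is the following matrix measure on $(0,T]$:

$$F(K)=\begin{pmatrix} dK+(A'K+KA+Q)\,dt & (KB+L)\,dt\\ (B'K+L')\,dt & R\,dt\end{pmatrix}. \tag{1.6}$$

Along a trajectory, $w'F(K)w$ is the Stieltjes measure of the nondecreasing function $x'Kx+\int q$. The countably many trajectories with rational initial state and constant rational control have dense values at every instant. Hence $F(K)\ge0$. Moreover,

$$\int_{(a,b]}w'F(K)w\le d_K(a,b;w)\qquad\text{if }K(b+)=K(b), \tag{1.7}$$

with equality if in addition $K(a+)=K(a)$ or $x(a)=0$.

A finite nonnegative Borel measure $\mu$ without atoms will be called *diffuse*. We write $F_\mu(K)$ for the density of the part of $F(K)$ that is absolutely continuous with respect to $\mu$. A solution $K$ is *rank-minimizing* if, for every solution $\tilde K$ and every diffuse $\mu$,

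$$\operatorname{rank}F_\mu(K)(t)\le \operatorname{rank}F_\mu(\tilde K)(t)\qquad\text{for $\mu$-almost every }t. \tag{1.8}$$

Lebesgue measure is the main case, and the other measures account for singular continuous parts. Since (1.8) asks for a minimum at almost all instants simultaneously, even the existence of a rank-minimizing solution is not evident.

For constant coefficients the singular problem and its rank-minimizing solutions have been studied thoroughly [7–10]. For varying coefficients, the classical method transforms the problem repeatedly until it becomes regular [3,5,6], and each step needs differentiable data and constant ranks. Without such assumptions one has the dissipation inequality itself [3,4,12], a construction of the Jacobi curve as a limit of finite-dimensional problems [11], and a Riccati equation containing an additional compensating measure [13]. To our knowledge, the rank minimization problem has not been solved in this generality. Example 1 below shows that the minimal rank can exceed the number of inputs, and that differentiating the data cannot reveal it, even when they are $C^\infty$.

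We use two ideas from earlier work. One is that instantaneously reachable states act as additional controls [5,7,8]. The other is Schumacher's use of the connection between zero optimal cost and right invertibility [2]. What replaces the regularity assumptions is Lemma 4: the instantaneously reachable subspace always agrees, on each of countably many Borel sets, with a subspace of bounded variation. This gives a lower bound for the rank in Section 3, and in Section 4 we show that every optimal cost attains it. Section 5 proves a converse, and Section 6 finds the counterpart of the rank of the transfer matrix. The theorems are stated in Section 7.

## 2. The instantaneously reachable states

For $a<t<b$, let $\mathcal S_{ab}(t)$ be the set of all $\xi$ for which there are trajectories $w_j$ on $[a,b]$ with

$$x_j(t)=\xi,\qquad x_j(a)\to0,\qquad x_j(b)\to 0,\qquad \int_a^b q(w_j)\,ds\to0. \tag{2.1}$$

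For any solution $K$, the last condition may be replaced by $d_K(a,b;w_j)\to0$. Since $d_K$ is a nonnegative quadratic form, $\mathcal S_{ab}(t)$ is a subspace. It increases with the interval, as one sees by extending the controls by zero. Put

$$\mathcal S(t)=\bigcap_{a<t<b}\mathcal S_{ab}(t).$$

Then $\mathcal S(t)=\mathcal S_{ab}(t)$ whenever $a$ and $b$ are close enough to $t$. In particular, $\mathcal S(t)$ depends only on the coefficients near $t$.

**Lemma 1.** *If $K_1$ and $K_2$ are solutions and $\xi\in\mathcal S(t)$, then $K_1(t)\xi=K_2(t)\xi$.*

*Proof.* Take $w_j$ as in (2.1). Both nonnegative forms $d_{K_i}(t,b;\cdot)$ tend to zero along $w_j$. By the Cauchy–Schwarz inequality, so do the associated bilinear forms evaluated at $w_j$ and a fixed trajectory $\bar w$. With $\Delta=K_1-K_2$, the difference of these bilinear forms is

$$x_j(b)'\Delta(b)\bar x(b)-\xi'\Delta(t)\bar x(t).$$

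Hence $\xi'\Delta(t)\bar x(t)=0$, and $\bar x(t)$ is arbitrary. ∎

To see how $\mathcal S(t)$ varies, we describe its orthogonal complement. Fix a solution $K$ and write $F=F(K)$. Let $L^2(F)$ be the Hilbert space of Borel functions $f$ with values in $\mathbb R^{n+m}$ and $\|f\|^2=\int f'Ff<\infty$, modulo null functions.

A function $p$ from a closed interval $I$ to $\mathbb R^n$ is a *costate* of $K$ if there is an $f\in L^2(F)$ such that

$$p(t)'x(t)-p(s)'x(s)=\int_{(s,t]}f'Fw \tag{2.2}$$

for all $s<t$ in $I$ and all trajectories. We call $f$ a *multiplier* of $p$. Taking $u=0$ shows that a costate is right-continuous, has bounded variation, and is continuous wherever $K$ is.

**Lemma 2.** *Let $f\in L^2(F)$ and $\alpha,\beta\in\mathbb R^n$.*

*(i) If $\beta'x(b)-\int_{(a,b]}f'Fw=0$ for all trajectories with $x(a)=0$, then $f$ is a multiplier of a costate on $[a,b]$ with $p(b)=\beta$.*

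*(ii) If $\alpha'x(a)+\int_{(a,b]}f'Fw=0$ for all trajectories with $x(b)=0$, then $f$ is a multiplier of a costate on $[a,b]$ with $p(a)=\alpha$.*

*Proof.* A trajectory on $[s,b]$ with $x(s)=0$ can be extended by zero to $[a,b]$. In case (i), it follows that $\beta'x(b)-\int_{(s,b]}f'Fw$ is a linear function of $x(s)$ alone. Writing this function as $p(s)'x(s)$ gives (2.2). In case (ii), apply the same argument to $\alpha'x(a)+\int_{(a,s]}f'Fw$. ∎

Let $V(t)$, $V^-(t)$ and $V^+(t)$ be the spaces of values $p(t)$ of costates defined on intervals of the form $[a,b]$, $[a,t]$ and $[t,b]$ respectively. Here $a<t<b$, and the interval may depend on $p$.

**Lemma 3.** *For every $t\in(0,T)$ we have $\mathcal S(t)^\perp=V^-(t)+V^+(t)$. For all but countably many $t$, this space equals $V(t)$.*

*Proof.* Choose continuity points $a<t<b$ of $K$ so close to $t$ that $\mathcal S(t)=\mathcal S_{ab}(t)$. On the trajectories on $[a,b]$, consider the seminorm

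$$\Big(|x(a)|^2+|x(b)|^2+\int_{(a,b]}w'Fw\Big)^{1/2}. \tag{2.3}$$

Its infimum subject to $x(t)=\xi$ is a seminorm in $\xi$, and by (1.7) the null space of that seminorm is $\mathcal S(t)$. Since $a$ and $b$ can be taken arbitrarily close to $t$, (2.2) shows that $V^\pm(t)\perp\mathcal S(t)$.

Conversely, let $\eta\perp\mathcal S(t)$. In finite dimensions, a linear functional that vanishes on the null space of a seminorm is bounded by it. So $w\mapsto\eta'x(t)$ is bounded with respect to (2.3), and the Riesz theorem gives a representation

$$\eta'x(t)=\alpha'x(a)+\beta'x(b)+\int_{(a,b]}f'Fw .$$

Apply this to trajectories that vanish on one side of $t$. By Lemma 2, there are costates $p_-$ on $[a,t]$ and $p_+$ on $[t,b]$ with multipliers $f$ and $-f$, and with $p_-(a)=\alpha$ and $p_+(b)=\beta$. The representation then says that $\eta=p_-(t)+p_+(t)$.

Clearly $V(t)\subset V^\pm(t)$. Suppose that $K$ is continuous at $t$ and $V^+(t)\ne V(t)$. Choose costates on a common interval $[t,b]$ whose values at $t$ form a basis of $V^+(t)$. Their values remain independent near $t$, so $\dim V(s)>\dim V(t)$ for all $s>t$ close to $t$. Thus $t$ is isolated from the right in a level set of $\dim V$. A set of real numbers has only countably many points that are isolated from the right. The same argument applies to $V^-$, and $K$ has only countably many discontinuities. ∎

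**Lemma 4.** *Apart from a countable set, $(0,T)$ is a disjoint union of countably many Borel sets $\Omega$, each with the following property. There are an interval $I=[a,b]\supset\Omega$, with $K$ continuous at $a$ and $b$, and a matrix function $P$ whose columns are costates on $I$, such that $P'P$ is uniformly positive definite on $I$ and*

$$\operatorname{im}P(t)=\mathcal S(t)^\perp\qquad(t\in\Omega). \tag{2.4}$$

*The matrix $P$ may have no columns.*

*Proof.* Remove the discontinuities of $K$ and the exceptional points of Lemma 3. At a remaining point $t_0$, choose costates near $t_0$ whose values at $t_0$ form a basis of $V(t_0)$, and collect them in a matrix $P$. On a small interval around $t_0$ the matrix $P'P$ is uniformly positive definite, and $\operatorname{im}P(t)\subset V(t)$.

It follows that $\dim V$ is lower semicontinuous on the remaining set, so that its level sets are Borel. It also follows that (2.4) holds near $t_0$ on the level set through $t_0$. By Lindelöf's theorem, countably many of these neighbourhoods cover each level set. Finally, make the resulting sets disjoint. ∎

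We call $(I,\Omega,P)$ a *chart* for $K$. The set $\Omega$ may be nowhere dense and still have positive measure. What will matter is that the columns of $P$ are costates on all of $I$, including the gaps of $\Omega$.

## 3. A pointwise lower bound for the rank

Let $\mu$ be diffuse. For a function $g$ of bounded variation, write $g_\mu$ for the density of $dg$ with respect to $\mu$. By Lebesgue's differentiation theorem in its Stieltjes form,

$$g_\mu(t)=\lim_{s\to t}\frac{g(s)-g(t)}{\mu[0,s]-\mu[0,t]}\qquad\text{for $\mu$-almost every }t .$$

So the usual product rule holds almost everywhere. Also, if $g$ vanishes on a Borel set, then $g_\mu$ vanishes $\mu$-almost everywhere on that set, because the set has only countably many isolated points.

Let $\Pi(t)$ be the orthogonal projection onto $\mathcal S(t)$. On the set $\Omega$ of a chart it agrees with $\mathrm{Id}-P(P'P)^{-1}P'$, which has bounded variation on $I$. We define $\Pi_\mu$ on $\Omega$ as the derivative of the latter function. By the preceding remark, different charts give the same result almost everywhere.

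We write $\theta$ for the density of Lebesgue measure with respect to $\mu$, and $F_\mu(K)[x,u]$ for the quadratic form of $F_\mu(K)$.

**Lemma 5.** *Let $K_0$ and $K$ be solutions, and put $\Delta=K-K_0$. For $\mu$-almost every $t$, and for all $x$, $u$ and $\xi\in\mathcal S(t)$,*

$$F_\mu(K)[x+\xi,u]=F_\mu(K_0)[x+\xi,u]+x'\Delta_\mu x+2x'\Delta\big(\theta A(x+\xi)+\theta Bu-\Pi_\mu\xi\big). \tag{3.1}$$

*Proof.* By (1.6), the difference of the two forms at $(z,u)$ is $z'\Delta_\mu z+2\theta z'\Delta(Az+Bu)$. Lemma 1 gives $\Delta\Pi=0$. Differentiating this identity on each chart gives $\Delta_\mu\Pi=-\Delta\Pi_\mu$ almost everywhere. Hence

$$\Delta\xi=0,\qquad \Delta_\mu\xi=-\Delta\Pi_\mu\xi,\qquad \xi'\Delta_\mu\xi=0 .$$

Now substitute $z=x+\xi$. ∎

With $x=0$, the lemma says that the restriction of $F_\mu(K)$ to $\mathcal S(t)\times\mathbb R^m$ does not depend on the solution $K$. We may therefore define

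$$\rho_\mu(t)=\operatorname{rank}\ F_\mu(K)(t)\big|_{\mathcal S(t)\times\mathbb R^m}. \tag{3.2}$$

The Schur complement of this block is the nonnegative $n\times n$ matrix given by

$$x'\operatorname{Ric}_\mu(K)\,x=\min_{\xi\in\mathcal S(t),\ u\in\mathbb R^m}F_\mu(K)[x+\xi,u]. \tag{3.3}$$

The standard properties of Schur complements of nonnegative matrices give

$$\operatorname{im}\operatorname{Ric}_\mu(K)\times\{0\}=\operatorname{im}F_\mu(K)\cap\big(\mathcal S(t)^\perp\times\{0\}\big) \tag{3.4}$$

and

$$\operatorname{rank}F_\mu(K)=\rho_\mu+\operatorname{rank}\operatorname{Ric}_\mu(K). \tag{3.5}$$

So $\rho_\mu$ is a lower bound for the rank. We show next that it is attained.

## 4. Zero optimal cost and attainment of the bound

Throughout this section $K$ is an optimal cost and $F=F(K)$. Costates and charts are those of $K$.

**Lemma 6.** *Let $p$ be a costate on $[a,b]$, where $K(b+)=K(b)$. If $p(b)=0$, then $p=0$ on $[a,b]$.*

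*Proof.* By (2.2) and (1.7), we have $|p(t)'x(t)|^2\le\|f\|^2\,d_K(t,b;w)$. By (1.4), the right-hand side can be made arbitrarily small for any given $x(t)$. ∎

The next lemma is the decisive step. If the Schur complement did not vanish, it could be used to steer a nonzero costate to zero.

**Lemma 7.** *For every diffuse $\mu$, we have $\operatorname{Ric}_\mu(K)=0$ $\mu$-almost everywhere.*

*Proof.* Suppose not. Then there are a chart $(I,\Omega,P)$, with $I=[a,b]$, and a Borel set $E\subset\Omega$ with $\mu(E)>0$ on which a fixed column $\eta(t)$ of $\operatorname{Ric}_\mu(K)(t)$ is nonzero. By (3.4) and (2.4), we can write

$$\eta=P\gamma,\qquad \begin{pmatrix}\eta\\0\end{pmatrix}=F_\mu(K)\,g\qquad\text{on }E,$$

with Borel functions $\gamma$ and $g$ obtained from pseudo-inverses. Shrink $E$, keeping its measure positive, so that $\gamma$ and $g$ are bounded and the $\mu$-singular part of $F$ vanishes on $E$. Put $\gamma=0$ and $g=0$ outside $E$. Along every trajectory we then have

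$$g'Fw=\gamma'P'x\,d\mu. \tag{4.1}$$

Define

$$c(t)=-\int_{(t,b]}\gamma\,d\mu,\qquad p(t)=P(t)c(t)\qquad(t\in I).$$

The function $c$ has bounded variation, and it is continuous because $\mu$ is diffuse. Let $N$ be the matrix of multipliers of the columns of $P$, so that $d(P'x)=N'Fw$. The product rule and (4.1) give

$$d(p'x)=c'\,d(P'x)+\gamma'P'x\,d\mu=(Nc+g)'Fw .$$

Since $Nc+g\in L^2(F)$, the function $p$ is a costate on $I$. It vanishes at $b$, so Lemma 6 gives $p=0$. The columns of $P$ are independent throughout $I$, and hence $c=0$. Thus $\gamma=0$ $\mu$-almost everywhere, which contradicts $\eta\ne0$ on $E$. ∎

Lemma 6 also gives the form that right invertibility takes in the present setting.

**Lemma 8.** *For each $a\in[0,T)$, the trajectories with $x(a)=0$ are dense in the space $L^2(F)$ over $(a,T]$.*

*Proof.* Let $f$ be orthogonal to these trajectories. By Lemma 2(i), it is a multiplier of a costate with $p(T)=0$, and this costate vanishes by Lemma 6. So the measure $f'Fw$ vanishes on $(a,T]$ for every trajectory. Using countably many trajectories whose values are dense at every instant, we conclude that $Ff=0$. ∎

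## 5. Approximation by piecewise optimal costs

We call a solution a *piecewise optimal cost* if there is a partition $0=t_0<\dots<t_r=T$ such that, on each interval $(t_{i-1},t_i)$, it equals the optimal cost for the final time $t_i$ and some terminal weight. Since $\mathcal S(t)$ is defined locally, Lemma 7 holds for piecewise optimal costs as well.

**Lemma 9.** *Every solution $K$ is the uniform limit of a sequence of piecewise optimal costs $K_j$. If $\operatorname{Ric}_\mu(K)=0$ almost everywhere for every diffuse $\mu$, the sequence can be chosen so that the total variation of $K_j-K$ also tends to zero.*

*Proof.* Let $G=G_K$ be the nondecreasing function (1.5). Choose a partition such that $\operatorname{tr}\big(G(t_i-)-G(t_{i-1}+)\big)\le1/j$ for all $i$. Put $K_j=K$ at the partition points. On $(t_{i-1},t_i)$, let $K_j$ be the optimal cost for the final time $t_i$ and the terminal weight $K(t_i-)$.

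Letting $b\uparrow t_i$ in (1.2) shows that this optimal cost is finite and at least $K$ on $[t_{i-1},t_i)$. On $[t_{i-1},t_i]$, the function $K_j$ is therefore obtained from an optimal cost by lowering the value at the left end and raising the value at the right end. So $K_j$ is a solution. Write $G_j=G_{K_j}$. The control $u=0$ gives

$$G(t)\le G_j(t)\le G(t_i-)\qquad(t_{i-1}<t<t_i),$$

and hence $K_j\to K$ uniformly.

Now assume that the Schur complements of $K$ vanish, and let $\mu$ be the trace of the non-atomic part of $dG$. Put $\Delta=K_j-K$. Since $\operatorname{Ric}_\mu(K_j)=0$, Lemma 5 gives, almost everywhere,

$$-x'\Delta_\mu x=\min_{\xi\in\mathcal S(t),\,u}\Big\{F_\mu(K)[x+\xi,u]+2x'\Delta\big(\theta A(x+\xi)+\theta Bu-\Pi_\mu\xi\big)\Big\}.$$

Fix $t$ and $x$. The expression in braces has the form $z'Hz+2l_j'z+c_j$ in $z=(\xi,u)$, where $H\ge0$ does not depend on $j$. It is bounded below, so its minimum is $c_j-l_j'H^\dagger l_j$. As $j\to\infty$ this tends to the minimum for $\Delta=0$, which is $x'\operatorname{Ric}_\mu(K)x=0$. Consequently $(G_j)_\mu\to G_\mu$ almost everywhere.

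Let $\nu$ be the sum of $\mu$ and the counting measure on two separate copies of the set of discontinuities of $K$. Let $h_j$ be equal to $(G_j)_\mu$ on the first part, and to the left and right jumps of $G_j$ on the two copies. Define $h$ from $G$ in the same way. These matrices are nonnegative, and $h_j\to h$ $\nu$-almost everywhere; for the jumps, this follows from uniform convergence.

The function $h$ accounts for the whole increase of $G$. The increase of $G_j$ consists of the part described by $h_j$ and a nondecreasing remainder, whose total increment has a trace $r_j\ge0$. Since $G_j$ and $G$ agree at $0$ and $T$,

$$\int\operatorname{tr}h_j\,d\nu+r_j=\int\operatorname{tr}h\,d\nu .$$

Fatou's lemma gives $r_j\to0$. Applied to $\operatorname{tr}h_j+\operatorname{tr}h-|h_j-h|\ge0$, it then gives $\int|h_j-h|\,d\nu\to0$. Thus

$$\operatorname{Var}(G_j-G)\le\int|h_j-h|\,d\nu+r_j\to0 .$$

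The same follows for $K_j-K=(\Phi')^{-1}(G_j-G)\Phi^{-1}$. ∎

## 6. The rank of the input–output operator

In this section the cost is nonnegative:

$$q=|y|^2,\qquad y=C(t)x+D(t)u\in\mathbb R^k, \tag{6.1}$$

with $C$ and $D$ square integrable. When $\mu$ is Lebesgue measure, we omit the subscript and denote derivatives by a dot. Now $K=0$ is a solution, so (3.2) gives

$$\rho(t)=\dim Y(t),\qquad Y(t):=C(t)\mathcal S(t)+\operatorname{im}D(t). \tag{6.2}$$

The costates of $K=0$ are the absolutely continuous functions $p$ such that

$$\dot p+A'p=C'v,\qquad B'p=D'v \tag{6.3}$$

for some square integrable $v$.

Let $\mathcal R\subset L^2([0,T];\mathbb C^k)$ be the closed complex span of the outputs with $x(0)=0$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal R$. By (2.2) and Lemma 2(i), $v\perp\mathcal R$ if and only if (6.3) has a solution on $[0,T]$ with $p(T)=0$. Write $e_\omega(t)=e^{i\omega t}$.

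**Lemma 10.** *As $\omega\to\infty$, the operator $g\mapsto e_{-\omega}\mathcal P(e_\omega g)$ converges strongly to multiplication by the orthogonal projection onto $Y(t)$.*

*Proof.* We use the charts for $K=0$. By linearity and density, it suffices to treat real functions $g$ that vanish outside the set $\Omega$ of one chart and are of one of the following two kinds.

(a) Let $g=C\xi+Du$, with $\xi$ and $u$ bounded and $\xi(t)\in\mathcal S(t)$. The functions $v_\omega=e_\omega g-\mathcal P(e_\omega g)$ are bounded in $L^2$, tend weakly to zero, and are orthogonal to $\mathcal R$. By variation of constants, the corresponding costates $p_\omega$ tend to zero pointwise and boundedly.

Lemma 3 gives $\Pi p_\omega=0$, and hence $\Pi\dot p_\omega=-\dot\Pi p_\omega$ almost everywhere on $\Omega$. From (6.3) we obtain

$$g'v_\omega=\xi'(\dot p_\omega+A'p_\omega)+u'B'p_\omega=(A\xi+Bu-\dot\Pi\xi)'p_\omega .$$

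The first factor on the right is integrable. Therefore $\|v_\omega\|^2=\langle e_\omega g,v_\omega\rangle\to0$.

(b) Let $g$ be bounded, with $g(t)\perp Y(t)$. Then $D'g=0$ and $C'g=P\gamma$ for some $\gamma\in L^2(I)$. Let $N$ be the matrix of the functions $v$ that belong, through (6.3), to the columns of $P$. For a scalar function $\varphi\in L^2(I)$ with $\int_I\varphi\gamma\,dt=0$, put

$$c(t)=\int_a^t\varphi\gamma\,ds,\qquad p=Pc,\qquad v=Nc+\varphi g .$$

These functions satisfy (6.3), and $p(a)=p(b)=0$. Extending them by zero, we find that $v\perp\mathcal R$.

Take for $\varphi$ the function $e_\omega$ minus its orthogonal projection, in $L^2(I)$, onto the span of the components of $\gamma$. By the Riemann–Lebesgue lemma this projection tends to zero, and $c$ tends to zero pointwise and boundedly. So $\|v-e_\omega g\|\to0$, and hence $\mathcal P(e_\omega g)\to0$. ∎

## 7. Main results

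The first two theorems concern the problem (1.1), with integrable coefficients and a cost of arbitrary sign. We assume, as before, that the dissipation inequality has a solution.

**Theorem 1.** *Every optimal cost $K^+$ is rank-minimizing. More precisely, for every solution $K$ and every diffuse measure $\mu$,*

$$\operatorname{rank}F_\mu(K^+)=\rho_\mu\le\operatorname{rank}F_\mu(K)\qquad\mu\text{-almost everywhere}.$$

*On any subinterval, $\rho_\mu$ is determined by the coefficients on that subinterval. In particular, it depends neither on the horizon nor on the terminal weight.*

*Proof.* Combine (3.5) with Lemma 7. Locality follows from (3.2), with Lemma 5 applied on the subinterval. ∎

**Theorem 2.** *For a solution $K$, the following are equivalent.*

*(i) $K$ is rank-minimizing.*

*(ii) $\operatorname{Ric}_\mu(K)=0$ $\mu$-almost everywhere, for every diffuse $\mu$.*

*(iii) There are piecewise optimal costs $K_j$ with $\sup|K_j-K|+\operatorname{Var}(K_j-K)\to0$.*

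*The optimal cost for the terminal weight $M$, when finite, is the largest of these solutions with $K(T)\le M$.*

*Proof.* An optimal cost exists, for instance the one with terminal weight $K(T)$. So Theorem 1 and (3.5) show that (i) and (ii) are equivalent. By Lemma 9, (ii) implies (iii).

If (iii) holds, then $F_\mu(K_j)\to F_\mu(K)$ in $L^1(\mu)$, and hence almost everywhere along a subsequence. Each $F_\mu(K_j)$ has rank $\rho_\mu$, so the rank of the limit is at most $\rho_\mu$. This gives (i). The last assertion follows from Theorem 1 and the maximality of (1.3). ∎

Theorem 2 thus answers Willems' question in both directions. By Lemma 9, uniform convergence alone would not single out any solutions in (iii).

**Theorem 3.** *Suppose that the cost has the form (6.1). Then $e_{-\omega}\mathcal Pe_\omega$ converges strongly, as $\omega\to\infty$, to multiplication by a projection-valued function. At almost every $t$, the rank of this projection equals the minimal rank of the dissipation matrix, namely*

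$$\rho(t)=\dim\big(C(t)\mathcal S(t)+\operatorname{im}D(t)\big).$$

*A solution $K$ is rank-minimizing if and only if it has no singular continuous part and, for almost every $t$ and all $x$,*

$$x'\dot Kx+\min_{\xi\in\mathcal S(t),\,u}\Big\{|C(x+\xi)+Du|^2+2x'K\big(A(x+\xi)+Bu-\dot\Pi\xi\big)\Big\}=0. \tag{7.1}$$

*Proof.* The first part is Lemma 10 together with (6.2). For the second part it is enough to consider Lebesgue measure and diffuse measures that are singular with respect to it. For Lebesgue measure, Lemma 5 with $K_0=0$ turns $\operatorname{Ric}(K)=0$ into (7.1). For a singular $\mu$ we have $F_\mu(0)=0$, so minimal rank means $K_\mu=0$. ∎

If the coefficients are bounded and $D'D$ is uniformly positive definite, then $\mathcal S(t)=0$ and (7.1) is the usual Riccati differential equation. In the setting of [2], comparison of our Theorem 1 with the results of that paper shows that $\rho$ is the rank of the transfer matrix.

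Schumacher also obtained a spectral factorization theorem. Its time-varying counterpart concerns the Hida–Cramér decomposition [14], which generates the past of a Gaussian process from independent processes with independent increments and from countably many discrete innovations. A scalar process built from finitely many Wiener processes can have multiplicity greater than one [15,16]. The next theorem determines the continuous part of the multiplicity for state space models.

**Theorem 4.** *Let $A,B$ be integrable and $C,D$ square integrable. Consider*

$$dz=A(T-s)'z\,ds+C(T-s)'dW,\qquad d\zeta=B(T-s)'z\,ds+D(T-s)'dW,$$

*where $W$ is a $k$-dimensional standard Wiener process, $\zeta(0)=0$, and $z(0)$ is a centred Gaussian vector independent of $W$. Then the continuous spectral measures in the Hida–Cramér decomposition of $\zeta$ are absolutely continuous. At almost every $s$ their multiplicity is $\rho(T-s)$, with $\rho$ given by (6.2). In particular, it is at most $k$.*

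*Proof.* Let $M$ be the covariance of $z(0)$, and let $K$ be the optimal cost for (6.1) with terminal weight $M$. For a trajectory with $x(0)=0$, integration by parts gives

$$\int_0^Tu(T-s)'\,d\zeta(s)=x(T)'z(0)+\int_0^Ty(T-s)'\,dW(s).$$

The variance of this variable is $d_K(0,T;w)$, which by (1.7) is the squared norm of $w$ in $L^2(F(K))$. By Lemma 8, the resulting isometry maps the closed span of $\{\zeta(\sigma):\sigma\le s\}$ onto the space $L^2(F(K))$ over $(T-s,T]$, for every $s$. By Theorems 1 and 3, $F(K)$ is the sum of countably many atoms and an absolutely continuous measure whose density has rank $\rho$. Diagonalizing this density gives the assertion. ∎

Four examples show why the theorems have their present form.

**Example 1.** Let $E\subset[0,T]$ be a Cantor set of positive measure that contains $0$ and $T$. Consider the single-input system $\dot x=b(t)u$, $y=x\in\mathbb R^n$. Put $b=0$ on $E$. On each gap of generation $j$, let $b$ be a positive bump function times the unit vector with index $j$ modulo $n$. If the bumps are small enough, then $b$ is $C^\infty$ and all its derivatives vanish on $E$.

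By (6.3), the costates of $K=0$ are the functions with square integrable derivative and $b'p=0$. Gaps of all $n$ types accumulate at each point of $E$, so $V(t)=0$ there. Hence $\rho=n$ almost everywhere on $E$, while $\rho=1$ on the gaps. The system with $b\equiv0$ has the same derivatives of all orders on $E$, but it has $\rho=0$. So no procedure based on the derivatives of the data at $t$ can determine $\rho(t)$ almost everywhere.

**Example 2.** Atoms must be excluded from (1.8). On $[0,2]$, take $q=0$, with $\dot x=u$ for $t<1$ and $\dot x=0$ afterwards. The optimal cost for $M=1$ jumps from $0$ to $1$ at $t=1$, whereas $F(0)=0$.

**Example 3.** An indefinite cost can force a singular continuous part. Take $\dot x=u$ and $q=-2\kappa(t)xu$, where $\kappa$ is the Cantor function. Then $\kappa$ is a solution, and by (1.6) every solution equals $\kappa$ in the interior of the interval. So $\rho_\mu=1$ for $\mu=d\kappa$.

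**Example 4.** The maximality in Theorem 2 cannot be replaced by a terminal condition. Take $\dot x=u$ and $y=-x+(T-t)u$. Since $\int_t^Ty\,ds=-(T-t)x(t)$, the optimal cost for $M=0$ is $K^+(t)=T-t$. Both $K^+$ and $K=0$ are smooth, vanish at $T$, and have a dissipation matrix of rank one.

## 8. Conclusions

Rank minimization describes the singular linear-quadratic problem without any help from stationarity or smoothness. It does depend on the system being finite-dimensional and deterministic.

For an infinite-dimensional counterexample, take the state space $L^2(0,1)$, the dynamics $\dot x=\mathbf 1_{(t,1)}u$ on $[0,1]$, zero running cost and the identity as terminal weight. The optimal cost at time $t$ is $\int_0^tx(s)^2\,ds$. Its dissipation has a nonzero density, while $K=0$ dissipates nothing. The same failure occurs for the stochastic system $dx=u\,dW$ with zero running cost and terminal weight one.

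The subspace $\mathcal S(t)$ has been defined by a limit, and we have given no finite algorithm for it. Example 1 rules out pointwise algorithms in general. It would be of interest to find wide classes of nonsmooth coefficients for which $\mathcal S(t)$ can be computed, and to identify the infinite-dimensional systems for which Theorem 1 survives.
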